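# Distributed Boosting with Corrupted Sources: A Threshold at 2 − 1/k

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed data is often corrupted one source at a time, and one bad source can contribute any number of wrong labels. We consider $k$ players who hold batches of examples, one batch per source, and who seek a classifier that errs on few batches. We show that the approximation factor $2-1/k$ is the threshold for communication-efficient learning. Every larger factor is attained by a variant of boosting whose communication is polynomial in the VC dimension, for any amount of noise. For factors between $1$ and $2-1/k$, exponential dependence on the VC dimension is necessary and sufficient. We also determine the cost of exact learning up to logarithmic factors: it is quadratic in the number of corrupted sources.

## 1 Introduction

Boosting lets several parties learn any VC class while exchanging very few examples, provided that their joint data is realizable (Balcan et al., 2012; Daumé et al., 2012). Filmus, Mehalel and Moran (2022) made it resilient to noise. They showed that the error of the best hypothesis can be matched efficiently when polylogarithmically many examples are mislabeled, and that this promise cannot be weakened. Without a promise, they observed that earlier protocols approximate the best error within any factor above $2$, and asked whether this factor can be lowered.

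Noise in a distributed system, however, tends to come from a faulty device or a dishonest participant. A single such source can already break the promise, and can make a guarantee stated in terms of mislabeled examples vacuous. One would like the damage to depend on the number of bad sources, whatever their size.

We therefore group the examples into *batches* of unrestricted size. There are $k$ players, who hold at most $m$ batches in total, over a domain of size $n$. The class $\mathcal H$ has VC dimension $d$, and $\mathrm{OPT}$ is the least number of batches whose deletion makes the data realizable. The players want a common classifier that errs on at most $c\cdot\mathrm{OPT}$ batches. Batches of size one give the model of Filmus et al.

**Main result.** For every fixed $k\ge2$, we determine the cost of this task for every factor $c$ other than $2-1/k$ itself. Up to factors polylogarithmic in $n$ and $m$, the worst-case cost is as follows.

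| Factor | Communication |
|---|---|
| $c>2-1/k$ | polynomial in $d$ |
| $1<c<2-1/k$ | $2^{\Theta(d)}$ |
| $c=1$ | $\Theta(d\cdot\mathrm{OPT}^2)$ |

The first two rows need no promise on the noise. Two players can thus approach the factor $3/2$ efficiently, three can approach $5/3$, and the threshold tends to $2$ as players are added. The same threshold holds for halfspaces. The last row extends the learnability theorem of Filmus et al. from polylogarithmically many bad examples to polylogarithmically many bad sources. Its protocol also tolerates players who lie adaptively.

To reach the threshold, the players first boost a classifier that may abstain at half the price of an error. They improve it until its remaining decisions are almost harmless, and then let one player fill in all abstentions. This last step gains the $1/k$. The lower bound shows that nothing better is possible: on our instances, serving two players at once requires solving set disjointness over the entire class.

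**Empirical loss versus population loss.** Our guarantees also apply to unseen sources. A deterministic protocol that sends $C$ bits has $2^{O(C)}$ possible outputs. Suppose that $m$ batches are drawn independently from a population. By Hoeffding's inequality and a union bound, with probability $1-\delta$ the output errs on at most an $O\big(\sqrt{(C+\log(1/\delta))/m}\big)$ larger fraction of the population than of the input.

**Paper organization.** Section 2 contains the model, the theorems and earlier work. Section 3 collects the tools we use. The protocols appear in Section 4, the lower bounds in Section 5, and open questions in Section 6.

## 2 Model and results

### 2.1 Model

There are $k\ge2$ players, each connected to a center that has no input. All parties know a domain $U$ of size $n\ge2$, a class $\mathcal H\subseteq\{\pm1\}^U$ of VC dimension $d\ge1$, and a number $m$. An infinite class is handled through its restriction to $U$.

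A *batch* is a nonempty set of examples $(x,y)\in U\times\{\pm1\}$. The input $S$ is a list of at most $m$ batches, divided among the players by an adversary. A classifier $f\colon U\to\{\pm1\}$ *satisfies* a batch if it labels all its examples correctly. Let
$$E_S(f):=\#\{B\in S: f\text{ does not satisfy }B\},\qquad \mathrm{OPT}:=\min_{h\in\mathcal H}E_S(h).$$

**Definition 2.1.** A protocol *learns $\mathcal H$ with factor $c$* if on every input, with probability at least $2/3$, the parties agree on a classifier $f$ with $E_S(f)\le c\cdot\mathrm{OPT}$.

Two remarks are in order.

1. **Only communication is charged.** Local computation is free, and $f$ need not belong to $\mathcal H$.
2. **Batches may be huge.** Their sizes do not appear in our bounds. A batch may hold all the data of one user, all relevant perturbations of one example, or the entire input of a player.

### 2.2 Results

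**Theorem 2.2 (Positive Result).** For every $\alpha\in(0,1]$, there are deterministic protocols, which do not know $\mathrm{OPT}$, that learn $\mathcal H$

- **(a)** with factor $2-1/k+\alpha$, using $O\big(\alpha^{-5}k^2d^2\log^2 n\log(nm)\big)$ bits;
- **(b)** with factor $1+\alpha$, using $2^{O(d\log^2(2/\alpha))}\,k^2\log^2n\log(nm)$ bits.

With randomization, the bound in (a) becomes linear in $d$. The exponential dependence in (b) is unavoidable as soon as the factor drops below the threshold.

**Theorem 2.3 (Negative Result).** Fix $k\ge2$ and $1\le c<2-1/k$. For every sufficiently large $d$ there is a class of at most $2^d$ hypotheses, with $n,m\le2^{O(d^2)}$, for which learning with factor $c$ requires $\Omega(2^d/k)$ bits. For halfspaces in $\mathbb R^d$, learning with factor $c$ requires $2^{\Omega(d^{1/3})}$ bits, with $n,m\le2^{O(d)}$.

A class of $2^d$ hypotheses has VC dimension at most $d$. For the class in the theorem, no protocol does much better than reporting the loss of every hypothesis.

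The remaining case is $c=1$. Call a player *Byzantine* if she may deviate from the protocol arbitrarily. The center is always honest, and the number of batches of each player is fixed in advance.

**Theorem 2.4 (Exact Learning).**

- **(a)** A deterministic protocol, which does not know $\mathrm{OPT}$, learns $\mathcal H$ with factor $1$ using $O\big(kd(\mathrm{OPT}+1)^2\log n\log(nm)\big)$ bits. If some players are Byzantine, count all their batches as unsatisfied in the definition of $\mathrm{OPT}$. The same communication bound then holds, and at most $\mathrm{OPT}$ honest batches are unsatisfied.
- **(b)** For all $d\ge4$ and $r\ge2$ there is a class of VC dimension at most $d$, with $n=O(dr^2)$, for which learning with factor $1$ requires $\Omega(dr^2)$ bits. This holds for two players with $r$ batches each, so that $\mathrm{OPT}\le2r$.

For example, suppose that each player holds one batch, $t$ players are Byzantine, and the honest data is realizable. Then the output satisfies all but $t$ honest players. A deterministic protocol cannot guarantee more: if $t$ players report $(x,+1)$ and $t$ others report $(x,-1)$, either group may be the honest one.

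### 2.3 Related Work

For batches of size one, constant approximation factors were obtained by Balcan et al. (2012) and Chen et al. (2016). Kane et al. (2019) proved a lower bound for agnostic learning by reduction from set disjointness. Filmus et al. (2022) showed that the cost of exact learning is linear in $\mathrm{OPT}$. Their protocol deletes hard cores in the sense of Impagliazzo (1995), and Theorem 2.2(b) builds on this idea.

Learning from corrupted sources has mainly been studied in terms of sample complexity (Qiao, 2018; Konstantinov et al., 2020; Jain and Orlitsky, 2020). Closest to us is Qiao, who allows heterogeneous sources. He notes that no common classifier can be guaranteed to serve all honest sources, and learns personalized classifiers instead. We keep a common classifier and minimize the number of sources it fails.

The convex relaxation of the batch loss that we use appears in the work of Feige et al. (2015) on robust learning. Rounding it by a majority vote loses a factor of $2$; see also Ahmadi et al. (2024). Those works do not consider communication.

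Our loss is related to vertex cover, since one of any two contradicting batches must be given up. The exchange argument in Section 4.2 adapts the persistence theorem of Nemhauser and Trotter (1975), whose general form is discussed by Iwata et al. (2016). For distributed graph problems, Bachrach et al. (2019) give a two-party $3/2$-approximation of vertex cover, and Efron et al. (2020) derive hardness of approximation from multiparty disjointness. There, the parties know the edges between them. Here, contradictions between players are hidden, and the players cannot afford even one bit per batch. Our geometric construction is in the spirit of the graphs with many large induced matchings of Fischer et al. (2002) and Alon et al. (2012).

## 3 Preliminaries

Logarithms are in base $2$. We write $N=|\mathcal H|$, so $\log N=O(d\log n)$ by the Sauer–Shelah lemma. To *publish* a message is to send it to all parties through the center, which multiplies its cost by $O(k)$. In the analysis we fix an optimal $h^*\in\mathcal H$. A batch is *good* if $h^*$ satisfies it, and *bad* otherwise.

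**Abstention.** For $\mu\colon U\to[-1,1]$, the *margin* of an example $z=(x,y)$ is $y\mu(x)$. Define
$$\ell_z(\mu):=\frac{1-y\mu(x)}2,\qquad E_S(\mu):=\sum_{B\in S}\max_{z\in B}\ell_z(\mu).$$
This extends the earlier definition of $E_S$. A *partial classifier* is a function $g\colon U\to\{-1,0,1\}$, where $0$ means abstention. A batch costs $g$ nothing if $g$ labels all its examples correctly, costs $1$ if $g$ gives some example the wrong label, and costs $1/2$ otherwise.

**Multiplicative weights.** We use the following standard regret bound.

**Theorem 3.1** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $|\mathcal G|\le N$, let $\hat\ell_1,\dots,\hat\ell_T\colon\mathcal G\to[0,1]$, and let $\eta=\sqrt{8\ln N/T}$. The distributions $\pi_t(g)\propto\exp\big(-\eta\sum_{u<t}\hat\ell_u(g)\big)$ satisfy
$$\sum_{t=1}^T\mathbb E_{g\sim\pi_t}\hat\ell_t(g)\le\min_{g\in\mathcal G}\sum_{t=1}^T\hat\ell_t(g)+\sqrt{(T/2)\ln N}.$$

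**Approximations and packings.** Let $Z$ be a list of examples and let $\mathcal F$ be a finite family of $[0,1]$-valued functions on examples. An *$\epsilon$-approximation* of $Z$ is a multiset of its elements on which every function in $\mathcal F$ has the same average as on $Z$, up to $\epsilon$. Random sampling shows that one of size $O(\epsilon^{-2}\log(2|\mathcal F|))$ exists.

**Theorem 3.2** (Haussler, 1995). Under any distribution on $U$, a subset of $\mathcal H$ whose members pairwise disagree with probability more than $\epsilon$ has size at most $e(d+1)(2e/\epsilon)^d$.

**Communication complexity.** Both bounds below hold for randomized protocols with error $1/3$, even if every message is seen by everyone.

**Theorem 3.3** (Gronemeier, 2009; Jayram, 2009). Suppose that $k$ players hold sets $X_1,\dots,X_k\subseteq[M]$. Distinguishing pairwise disjoint sets from sets with a common element requires $\Omega(M/k)$ bits.

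**Theorem 3.4** (Jayram et al., 2003; see also Watson, 2020). Suppose that Alice holds $X_1,\dots,X_p\subseteq[q]$ and Bob holds $Y_1,\dots,Y_p\subseteq[q]$, where $q\ge2$. Deciding whether $X_i\cap Y_i=\emptyset$ for some $i$ requires $\Omega(pq)$ bits.

## 4 Resilient boosting protocols

In this section we prove Theorem 2.2 and Theorem 2.4(a).

### 4.1 Boosting with abstention

Both parts of Theorem 2.2 use the following protocol.

> **Vote$(\mathcal G,K)$: boosting on the worst example of each batch**
>
> **Setting:** All parties know an integer $K\ge4$ and a family $\mathcal G$ of at most $N$ partial classifiers.
>
> For $t=1,\dots,T=\lceil2K^2\ln N\rceil$:
>
> 1. Let $\pi_t$ be as in Theorem 3.1, and let $\mu_t=\mathbb E_{g\sim\pi_t}g$.
> 2. A batch is *active* if its smallest margin under $\mu_t$ is at most $1-4/K$. Its owner picks an example attaining this margin as its *witness*.
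> 3. The players publish their numbers of witnesses. Let $W_t$ be the total. If $W_t=0$, stop.
> 4. Each player with a witness publishes a $\frac1{4K}$-approximation of her witnesses for the functions $z\mapsto\ell_z(g)$, $g\in\mathcal G$.
> 5. Let $\hat\ell_t(g)$ be the average loss of $g$ on these approximations, weighting each player by her share of the witnesses.

Write $\ell_t(\cdot)$ for the average loss on all witnesses of round $t$.

**Lemma 4.1.** If $W_t>0$ in every round, then every $g\in\mathcal G$ satisfies
$$\frac1T\sum_t\ell_t(\mu_t)\le\frac1T\sum_t\ell_t(g)+\frac1K.$$

*Proof.* We have $|\hat\ell_t(g)-\ell_t(g)|\le\frac1{4K}$ for all $g\in\mathcal G$, and $\ell_t(\mu_t)=\mathbb E_{g\sim\pi_t}\ell_t(g)$. The error term in Theorem 3.1 is at most $\frac T{2K}$. Replacing $\hat\ell_t$ by $\ell_t$ on both sides adds at most another $\frac T{2K}$. ∎

For $i=0,\dots,K-4$, let $g_{t,i}(x)$ be the sign of $\mu_t(x)$ if $|\mu_t(x)|>i/K$, and $0$ otherwise. The protocol **Abstain$(\mathcal G,K)$** runs Vote, collects the players' losses for every $g_{t,i}$, and announces the one with the least total loss.

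**Lemma 4.2.** Abstain outputs a partial classifier of loss at most $\frac K{K-3}\min_{g\in\mathcal G}E_S(g)$. It sends $O\big(k^2K^4\log^2N\log(nm)\big)$ bits.

*Proof.* An inactive batch costs nothing for any $g_{t,i}$. Hence if some $W_t$ is zero, the output has loss zero. Otherwise, let $g^*$ minimize $E_S$ over $\mathcal G$. By Lemma 4.1, some round $t$ has $\ell_t(\mu_t)-1/K\le\ell_t(g^*)$.

Consider a batch that is active in this round, with witness $z$ of margin $\gamma$. Its cost under $g_{t,i}$ is
$$\tfrac12\,1[\gamma\le i/K]+\tfrac12\,1[\gamma<-i/K].$$
If $\gamma\ge0$, the first indicator holds for at most $K-3-K\gamma$ values of $i$, and the second for none. If $\gamma<0$, the first holds for $K-3$ values and the second for at most $1-K\gamma$. In both cases the sum of the costs over $i$ is at most $(K-2-K\gamma)/2=K\ell_z(\mu_t)-1$. Therefore
$$\sum_{i=0}^{K-4}E_S(g_{t,i})\le KW_t\big(\ell_t(\mu_t)-1/K\big)\le KW_t\,\ell_t(g^*)\le K\,E_S(g^*).$$
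The last step holds because the witnesses come from distinct batches. One of the $K-3$ terms is at most their average.

There are $O(K^2\log N)$ rounds. For each of them, every player publishes $O(K^2\log N)$ examples and reports $O(K)$ numbers of $O(\log(2m))$ bits. ∎

When batches have size one, filling all abstentions with the better of the two constant labels does not increase the loss, so there is no barrier above factor $1$. For larger batches this fails, since one batch may contain many abstained examples of both labels.

### 4.2 Reaching the threshold

For a partial classifier $g$ and $h\in\mathcal H$, define
$$(g\sqcap h)(x):=\begin{cases}g(x)&g(x)=h(x),\\0&\text{otherwise,}\end{cases}\qquad (g\triangleright h)(x):=\begin{cases}g(x)&g(x)\ne0,\\h(x)&\text{otherwise.}\end{cases}$$
The first operation withdraws the decisions that $h$ disputes. The second fills in the abstentions using $h$.

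> **Complete: learning with factor $2-1/k+\alpha$**
>
> 1. Let $K=\lceil16/\alpha\rceil$ and $g=\text{Abstain}(\mathcal H,K)$.
> 2. Repeat at most $K$ times:
>    - Let $g'=\text{Abstain}(\{g\sqcap h:h\in\mathcal H\},K)$.
>    - If $E_S(g')<(1-1/K)E_S(g)$, replace $g$ by $g'$. Otherwise leave the loop.
> 3. Each player $a$ publishes an $h_a\in\mathcal H$ minimizing the loss of $g\triangleright h_a$ on her own batches.
> 4. The players report their losses on these $k$ classifiers, and output the one with the least total loss.

*Proof of Theorem 2.2(a).*

**Correctness.** Let $\rho=K/(K-3)$. Since $K\ge16$, we have $\rho\le16/13$ and $\rho\le1+6/K$. By Lemma 4.2, the final $g$ has $E_S(g)\le\rho\,\mathrm{OPT}$.

Let $W$ be the number of batches on which $g$ has nonzero cost, so $W\le2E_S(g)$. Every classifier $g\triangleright h$ satisfies all the other batches. If the loop makes $K$ replacements, then $W\le2e^{-1}\rho\,\mathrm{OPT}\le\mathrm{OPT}$ and we are done.

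Otherwise, the last call in the loop failed to improve $g$. By Lemma 4.2,
$$E_S(g\sqcap h^*)\ge E_S(g')/\rho\ge(1-4/K)E_S(g).\tag{1}$$
Measuring costs under $g$, let

- $u$ be the number of bad batches of cost $0$;
- $s$ be the number of good batches of cost $1/2$;
- $v$ be the number of good batches of cost $1$.

The partial classifier $g\sqcap h^*$ gives an example the wrong label only if both $g$ and $h^*$ do. Passing from $g$ to $g\sqcap h^*$ therefore adds at most $1/2$ on each batch counted by $u$, and saves at least $1/2$ on each batch counted by $v$. No other batch becomes more expensive. By (1), $v-u\le8E_S(g)/K$. Counting the bad batches gives
$$\mathrm{OPT}=u+(W-s-v)\ge W-s-8E_S(g)/K.\tag{2}$$

The classifier $g\triangleright h^*$ satisfies all $s$ good batches of cost $1/2$. Some player $a$ holds at least $s/k$ of them. Her choice of $h_a$ is at least as good for her as $h^*$, so the output $f$ has $E_S(f)\le W-s/k$. By (2),
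$$\begin{aligned}E_S(f)&\le\Big(1-\frac1k\Big)W+\frac1k\Big(\mathrm{OPT}+\frac{8E_S(g)}K\Big)\\&\le\Big(2\rho\Big(1-\frac1k\Big)+\frac1k+\frac{8\rho}{kK}\Big)\mathrm{OPT}\\&\le\Big(2-\frac1k+\frac{16}K\Big)\mathrm{OPT}.\end{aligned}$$

**Communication.** Each $g$ is determined by the transcript, so all parties know the family passed to Abstain. There are at most $K+1$ calls, and their cost dominates that of steps 3 and 4. Lemma 4.2 gives the stated bound. ∎

**A cheaper randomized implementation.** In step 4 of Vote, the players may publish a single uniformly random witness. The proof of Lemma 4.2 applies Lemma 4.1 to only one $g^*$, which is fixed before the call. By Azuma's inequality, that application remains valid with probability $1-\delta$ for a suitable $T=O(K^2\log(N/\delta))$. For constant $\alpha$, Complete then sends $O(kd\log n\log(nm))$ bits.

### 4.3 Going below the threshold

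When Vote fails to find a good classifier, its witnesses form a hard core: every hypothesis errs on a constant fraction of them. Deleting all batches in the hard core would waste many good ones. Instead we guess how $h^*$ behaves on it, and delete only the batches that the guess implicates.

Let $\epsilon=\alpha/160$ and $J=\lceil10\ln(8/\alpha)\rceil$. The players run $\text{Peel}(S,J)$ and output the recorded classifier with the least loss on $S$.

> **Peel$(R,j)$: deleting the bad part of a hard core**
>
> **Input:** A distributed list $R$ of batches and a depth $j$.
>
> 1. Run $\text{Vote}(\mathcal H,4)$ on $R$. Let $L=\min_tW_t$. Record $\operatorname{sign}(\mu_t)$ for a minimizing $t$, with $\operatorname{sign}(0)=1$. If $L=0$ or $j=0$, return.
> 2. Let $\nu$ be the distribution that picks a uniform round, and then a uniform active batch of that round together with its witness. Agree on a set $\mathcal C\subseteq\mathcal H$ such that each $h\in\mathcal H$ disagrees with some member of $\mathcal C$ on the witness with $\nu$-probability at most $\epsilon$.
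> 3. For $h\in\mathcal H$, define the score
> $$\sigma_h(B):=L\cdot\Pr_\nu[\text{the batch is }B\text{ and }h\text{ errs on the witness}].$$
> 4. For each $h\in\mathcal C$, run $\text{Peel}(\{B\in R:\sigma_h(B)<1/8\},\,j-1)$.

Each player can compute the scores of her own batches. They lie in $[0,1]$, because $L\le W_t$ in every round.

**Lemma 4.3.** Suppose that $R$ contains $b$ bad batches. Then $L\le4b$. Moreover, if $L>b$ and $j>0$, then some recursive call deletes at least $L/10$ bad batches and at most $8\epsilon L$ good ones.

*Proof.* We may assume that $L>0$. Since $K=4$, every witness has margin at most zero, so $\ell_t(\mu_t)\ge1/2$. Lemma 4.1 gives
$$\sum_{B\in R}\sigma_{h^*}(B)=\frac LT\sum_t\ell_t(h^*)\ge\frac L4.$$
The score $\sigma_{h^*}$ vanishes on good batches, so $L\le4b$.

Now let $L>b$, and take $h\in\mathcal C$ within distance $\epsilon$ of $h^*$. Then $\sum_B|\sigma_h(B)-\sigma_{h^*}(B)|\le\epsilon L$. Hence at most $8\epsilon L$ good batches have $\sigma_h(B)\ge1/8$. The bad batches have total score at least $L/4-\epsilon L$ under $h$, and those that survive contribute at most $b/8<L/8$. So at least $L/8-\epsilon L\ge L/10$ bad batches are deleted. ∎

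*Proof of Theorem 2.2(b).*

**Correctness.** Follow the calls provided by Lemma 4.3 until $L\le b$ or $j=0$. Each step deletes at least a tenth of the remaining bad batches, and at most $80\epsilon$ good batches per deleted bad batch. The classifier recorded in the last call fails at most $L$ of the remaining batches. Its loss on $S$ is therefore at most
$$(1+80\epsilon)(\mathrm{OPT}-b)+L.$$
If $L\le b$, this is at most $(1+\alpha/2)\mathrm{OPT}$. If $j=0$, then $L\le4\cdot0.9^J\,\mathrm{OPT}\le(\alpha/2)\mathrm{OPT}$, and the loss is at most $(1+\alpha)\mathrm{OPT}$.

**Communication.** To implement step 2, each player publishes an $\epsilon/4$-approximation of her witnesses from each round, for the functions $1[h(x)\ne h'(x)]$ with $h,h'\in\mathcal H$. Their weighted mixture is a public distribution under which every disagreement probability is within $\epsilon/4$ of its value under $\nu$. Take $\mathcal C$ to be a maximal $\epsilon/2$-separated set under this distribution.

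By Theorem 3.2, $|\mathcal C|\le(1/\epsilon)^{O(d)}$. The recursion thus makes $2^{O(d\log^2(2/\alpha))}$ calls. Each costs $O(\epsilon^{-2}k^2\log^2N\log(nm))$ bits, including the evaluation of its recorded classifier. ∎

### 4.4 Exact learning

The exact protocol rests on the fact that it suffices to satisfy batches in pairs.

**Observation 4.4.** Let $I$ be a nonempty family of batches. Suppose that for all $A,B\in I$, possibly equal, a classifier $f_{AB}$ satisfies both $A$ and $B$. Then
$$f(x):=\max_{A\in I}\min_{B\in I}f_{AB}(x)$$
satisfies every batch in $I$.

Indeed, if $(x,+1)\in A$, then the minimum indexed by $A$ is $+1$. If $(x,-1)\in B$, then the term indexed by $B$ makes every minimum $-1$.

There are too many pairs to test them all. We identify the relevant ones with a variant of the weighted majority algorithm of Littlestone and Warmuth (1994), in which each batch can penalize a hypothesis only once. The center numbers the batches, and each example is published with the number of its batch. Every run starts with no published examples.

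> **Suspects$(t,A)$: satisfying all but a few batches**
>
> **Input:** An integer $t\ge1$ and, optionally, a designated batch $A$. Let $\lambda=\lceil(\log N)/t\rceil$.
>
> Repeat:
>
> 1. A batch *refutes* $h$ if $h$ errs on one of its published examples. Let $r(h)$ count the batches refuting $h$. Give $h$ weight $0$ if $A$ refutes it, and weight $2^{-\lambda r(h)}$ otherwise.
> 2. If the total weight $\Phi$ is below $2^{-\lambda t}$, fail.
> 3. Let $g$ be the weighted majority vote. A batch is a *suspect* if the hypotheses it refutes have weight at least $\Phi/4$.
> 4. If $g$ errs on an example in a batch that is not a suspect, publish one such example. Otherwise output $g$ and the suspects.

**Lemma 4.5.** Suspects publishes $O(\log N+t)$ examples. If it does not fail, it outputs at most $8t$ suspects, and $A$ is not among them. It does not fail if $\mathrm{OPT}\le t$ and $A$ is good or absent.

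*Proof.* At least half the weight errs on a newly published example, and less than a quarter was already refuted by its batch. So at least a quarter of the weight is halved or worse, and $\Phi$ is multiplied by at most $7/8$. Initially $\Phi=N$, so there are $O(\log N+\lambda t)=O(\log N+t)$ steps.

Suppose that the run does not fail, and let $\pi$ be the final normalized weights. On the support of $\pi$ we have $\lambda r(h)=\log(1/\pi(h))-\log\Phi$. The entropy of $\pi$ is at most $\log N$, so
$$\lambda\,\mathbb E_\pi r\le\log N+\lambda t\le2\lambda t.$$
Each suspect contributes at least $1/4$ to $\mathbb E_\pi r$, so there are at most $8t$ suspects. The hypotheses refuted by $A$ have weight zero, so $A$ is not a suspect.

Under the last assumption, $h^*$ always has weight at least $2^{-\lambda t}$. ∎

To *test* two batches, run the halving algorithm on their union. That is, take the majority vote of the hypotheses consistent with the examples published in this test, and publish an example on which it errs, for as long as possible. After at most $\log N+1$ examples, either the vote satisfies both batches or no hypothesis remains. In the latter case one of the two batches is bad.

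> **ExactlyClassify: learning with factor 1**
>
> For $t=1,2,4,\dots$, starting each time with an empty graph on the batches:
>
> 1. Run $\text{Suspects}(t)$. If it fails, move to the next $t$. Otherwise obtain $g_0$ and a set $Z$ of suspects.
> 2. For each $A\in Z$, run $\text{Suspects}(t,A)$. If it fails, put a loop on $A$. Otherwise obtain $g_A$ and a set $Z_A$.
> 3. For each $A\in Z$ without a loop and each $B\in Z_A$, test $A$ and $B$. If no hypothesis remains, add the edge $AB$.
> 4. Let $Q$ be a minimum vertex cover of the graph. If $|Q|\le t$, apply Observation 4.4 to the batches outside $Q$ and output the result.

*Proof of Theorem 2.4(a).*

**Correctness.** Let $A,B\notin Q$. If neither lies in $Z$, then $g_0$ satisfies both. Otherwise, say $A\in Z$. Since $A$ has no loop, $g_A$ is defined, and it satisfies both batches unless $B\in Z_A$. In that case $AB$ is not an edge, so their test produced a classifier satisfying both.

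Observation 4.4 therefore applies. The batches that never published an example can be treated as a single batch, so the transcript determines the output. Its loss is at most $|Q|$.

If $t\ge\mathrm{OPT}$, step 1 does not fail and the bad batches cover every edge and loop. The protocol then stops with $|Q|\le\mathrm{OPT}$. If it stops at a smaller $t$, then $|Q|\le t<\mathrm{OPT}$.

**Communication.** One iteration runs Suspects $O(t)$ times and performs $O(t^2)$ tests, so it publishes $O(t^2\log N)$ examples. Each costs $O(k\log(nm))$ bits, including polling the players. The last value of $t$ is at most $2\max(\mathrm{OPT},1)$.

**Byzantine players.** The center reads only messages of the prescribed length. It accepts an example only if the current vote errs on it and its sender attributes it to an eligible batch of her own. The bounds on the numbers of steps and suspects depend only on accepted examples. If all Byzantine batches are regarded as bad, the same is true of the bound on $|Q|$. Finally, $f_{AB}$ satisfies whichever of $A,B$ is honest, and this is all that Observation 4.4 uses to satisfy an honest batch. ∎

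## 5 Complementing negative results

### 5.1 The threshold is optimal

We need many sets, each containing almost half of a cube, such that any two large subsets of the cube contain a pair of points lying together in very few of them.

**Lemma 5.1.** For every $\beta\in(0,1/2)$ there is an integer $C$ with the following property. Let $d\ge1$, $D=Cd^2$, $M=2^d$ and $q=3Cd$. There are $v_1,\dots,v_M\in\{\pm1\}^D$ and an integer $s\ge1$ such that the sets
$$J(x):=\{j\in[M]:\langle v_j,x\rangle\ge s\},\qquad x\in\{\pm1\}^D,$$
satisfy:

1. Each $j$ belongs to $J(x)$ for at least a $1/2-\beta$ fraction of the points $x$.
2. If $A,A'\subseteq\{\pm1\}^D$ each have density at least $\beta$, then $|J(x)\cap J(x')|\le q$ for some $x\in A$ and $x'\in A'$.

*Proof.* Let $s=\lfloor\beta\sqrt D\rfloor$ and $r=\sqrt{2D\ln(1/\beta)}$. For $C$ large enough in terms of $\beta$, we have $s\ge\beta\sqrt D/2$ and $s^2/(2r)\ge2d$.

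For uniform $x$, the variable $\langle v_j,x\rangle$ is symmetric. It takes at most $s$ values in $(-s,s)$, each with probability at most $1/\sqrt D$. This proves item 1 for any choice of the vectors.

Call $x,x'$ *nearly antipodal* if they agree in at most $r$ coordinates. Choose the $v_j$ independently and uniformly, and fix a nearly antipodal pair. If $j\in J(x)\cap J(x')$, then $\langle v_j,(x+x')/2\rangle\ge s$. The left side is a sum of at most $r$ independent signs. By Hoeffding's inequality, this event has probability at most $e^{-s^2/(2r)}\le M^{-2}$. Hence
$$\Pr\big[|J(x)\cap J(x')|\ge q\big]\le(M\cdot M^{-2})^q=8^{-D}.$$
There are at most $4^D$ pairs. We can thus fix the vectors so that $|J(x)\cap J(x')|\le q$ for all nearly antipodal pairs.

It remains to find such a pair in $A\times A'$. Let $\phi(x')$ be the Hamming distance from $-x'$ to $A$. By the bounded differences inequality (McDiarmid, 1989), each of the events $\phi\le\mathbb E\phi-u$ and $\phi\ge\mathbb E\phi+u$ has probability at most $e^{-2u^2/D}$. This bound equals $\beta$ at $u=r/2$. Since $\phi$ vanishes on a set of density at least $\beta$, we get $\mathbb E\phi\le r/2$. Since $A'$ has density at least $\beta$, we then get $\min_{A'}\phi\le\mathbb E\phi+r/2\le r$. ∎

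*Proof of Theorem 2.3.* Write $c=2-1/k-6\beta$ and apply Lemma 5.1. The domain consists of all pairs $(x,F)$ with $x\in\{\pm1\}^D$, $F\subseteq[M]$ and $|F|\le q$. Its size is at most $2^D(M+1)^q=2^{O(d^2)}$. The class consists of $h_1,\dots,h_M$, where
$$h_j(x,F)=+1\iff j\in J(x)\setminus F.$$

We reduce from the problem in Theorem 3.3. Given $X_a\subseteq[M]$, player $a$ builds one batch for each $x\in\{\pm1\}^D$:
$$B_{a,x}:=\{(z,y): h_j(z)=y\text{ for all }j\in J(x)\cap X_a\}.$$
There are $m=k2^D$ batches. Each is nonempty, since $B_{a,x}$ contains $((x,\emptyset),+1)$.

**The sets have a common element $j$.** Then $h_j$ satisfies $B_{a,x}$ whenever $j\in J(x)$. By item 1, $\mathrm{OPT}\le(1/2+\beta)m$. Since $c<2$, a successful run outputs $f$ with
$$E_S(f)\le c\Big(\frac12+\beta\Big)m<\Big(1-\frac1{2k}-\beta\Big)m.\tag{3}$$

**The sets are pairwise disjoint.** Let $f$ be any classifier, and let $A_a$ be the set of $x$ for which $f$ satisfies $B_{a,x}$.

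The sets $J(x)$ and $J(-x)$ are disjoint, so $B_{a,x}$ and $B_{a,-x}$ give opposite labels to $(x,\emptyset)$. Hence every $A_a$ has density at most $1/2$.

We claim that at most one $A_a$ has density at least $\beta$. Otherwise, item 2 gives players $a\ne b$ and points $x\in A_a$, $x'\in A_b$ with $|J(x)\cap J(x')|\le q$. Put $F=J(x)\cap J(x')\cap X_b$, so that $(x,F)$ is in the domain.

- Every $j\in J(x)\cap X_a$ lies outside $X_b$, and hence outside $F$. So $B_{a,x}$ contains $((x,F),+1)$.
- Every $j\in J(x')\cap X_b$ lies either outside $J(x)$ or in $F$. So $B_{b,x'}$ contains $((x,F),-1)$.

No classifier satisfies both batches, which proves the claim. It follows that $f$ satisfies at most a $\frac1{2k}+\beta$ fraction of all batches, so
$$E_S(f)\ge\Big(1-\frac1{2k}-\beta\Big)m.\tag{4}$$

By (3) and (4), the players can distinguish the two cases by running the learner and announcing their losses. The announcements take $O(kd^2)$ bits, and one player can simulate the center. By Theorem 3.3, the learner sends $\Omega(2^d/k)$ bits once $d$ is large.

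**Halfspaces.** Observe that
$$h_j(x,F)=+1\iff\big(2\langle v_j,x\rangle-2s+1\big)\prod_{i\in F}(j-i)^2>\frac12.$$
The expression on the right is a linear combination of the quantities $j^u$ and $(v_j)_pj^u$, for $0\le u\le2q$ and $p\in[D]$. Its coefficients are integers that depend only on $(x,F)$. Mapping $(x,F)$ to its coefficient vector turns every $h_j$ into a halfspace in dimension $(D+1)(2q+1)=O(d^3)$.

Enlarging the class to all halfspaces can only lower $\mathrm{OPT}$, so (3) still holds. The bound (4) holds for every classifier. Expressing $d$ in terms of the dimension completes the proof. ∎

### 5.2 Exact learning has quadratic cost

*Proof of Theorem 2.4(b).* Let $q=d-2$. We reduce from Theorem 3.4, with sets $X_{ij},Y_{ij}\subseteq[q]$ indexed by $i,j\in[r]$. The domain has points $a_{ii'}$ and $b_{ii'}$ for $i<i'$, and points $z_{iju}$ for $i,j\in[r]$ and $u\in[q]$.

Alice builds batches $A_1,\dots,A_r$. For $i<i'$, she puts $(a_{ii'},+1)$ in $A_i$ and $(a_{ii'},-1)$ in $A_{i'}$. Bob builds $B_1,\dots,B_r$ in the same way from the $b$-points. In addition, $A_i$ contains $(z_{iju},+1)$ whenever $u\in X_{ij}$, and $B_j$ contains $(z_{iju},-1)$ whenever $u\in Y_{ij}$.

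For $i,j\in[r]$ and $X\subseteq[q]$, the class contains the hypothesis $h_{i,j,X}$ whose positive points are

- all $a_{ii'}$ with $i'>i$, and all $b_{jj'}$ with $j'>j$;
- all $z_{ij'u}$ with $j'\ne j$, and all $z_{iju}$ with $u\in X$.

If $X_{ij}\cap Y_{ij}=\emptyset$, then $h_{i,j,X_{ij}}$ satisfies $A_i$ and $B_j$, so $\mathrm{OPT}\le2r-2$. If no such pair exists, every two batches contradict each other, and every classifier has loss at least $2r-1$. Announcing the losses distinguishes these cases with $O(\log r)$ more bits. The learner must therefore send $\Omega(qr^2)$ bits.

It remains to bound the VC dimension. On the $a$-points, the positive sets of any two hypotheses are equal or disjoint, so a shattered set has at most one $a$-point. The same holds for $b$-points. Its $z$-points share their first index, because they can all be labeled $+1$. If there are at least three of them, they also share their second index. Otherwise we could label two with different second indices $-1$ and a third $+1$, which no hypothesis does. So there are at most $q$ of them, and the VC dimension is at most $q+2=d$. ∎

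## 6 Suggestions for future research

**The critical factor.** We have not determined whether the factor $2-1/k$ itself is attainable with polynomial communication. It would also be interesting to find the width of the transition as a function of $n$ and $m$.

**Running time.** Our protocols enumerate hypotheses. For factors below $2$, some computational cost is to be expected: the problem contains vertex cover, which is hard to approximate in this range under the Unique Games Conjecture (Khot and Regev, 2008). Which factors are attainable when time and communication are both polynomial, given an oracle that minimizes the ordinary empirical error over $\mathcal H$?

**Other losses.** One can charge a source by any increasing function of its number of errors. The linear function has threshold $1$, and the all-or-nothing function has threshold $2-1/k$. How does the threshold vary between these two?
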